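# Conditional Profit Estimation Error in the Data-Driven Newsvendor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine what it costs to debias a newsvendor's profit estimate once the order quantity is known. Siegel and Wagner (2023) correct a bias of order $1/n$, averaged over all orders that Sample Average Approximation (SAA) might produce from $n$ observations. Given the order actually placed, their estimate keeps a bias of order $n^{-1/2}$. We study classes of continuous demand distributions with bounded mean, whose densities are positive and have $s\ge1$ bounded derivatives near the critical quantile. Every estimator that removes a fixed fraction of the conditional bias throughout such a class has worst-case mean squared error of order at least $n^{-1+1/(2s)}$. For $s=1$, removing even one percent raises the root mean squared error from order $n^{-1/2}$ to order $n^{-1/4}$. An estimator built from the gaps between observations attains the bound. For $s=1$, with the bias constrained over a central range of orders, we also find the exact asymptotic constant. Finally, we obtain the optimal rate over all ordering policies whose regret is at most $1+\gamma$ times that of SAA, for $0\le\gamma\le1$.

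*Key words:* newsvendor, conditional bias, lower bounds, order statistics, data-driven

## 1. Introduction

In this paper we prove a sharp limit on bias correction in the data-driven Newsvendor Model. A decision maker orders the SAA quantity and forecasts its expected profit from the same sample. Siegel and Wagner (2023) show that the in-sample forecast is too high by an amount of order $1/n$, and they subtract an estimate of that amount.

When interpreting their result, they compare two samples whose orders lie at the 25th and 75th percentiles of the order's sampling distribution. The low order has a negative conditional bias and the high order has a positive one. The bias they correct is the small remainder after these effects are averaged. They remark that the newsvendor cannot be told which kind of sample was drawn.

We ask whether the conditional effects can be corrected too. They are larger than the average bias by a factor of order $\sqrt n$. They also fail to cancel when forecasts are grouped by order size, as happens when a firm keeps only those products whose orders reach a supplier's minimum.

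It turns out that the sample does carry a weak signal of whether the order is high or low. Using this signal requires a slower rate of convergence, which we determine.

### 1.1. Contributions

Our results are asymptotic and worst-case over the smoothness classes of Section 2.1.

- For the SAA order, removing any fixed fraction (strictly between zero and one) of the root mean square conditional bias has minimax mean squared error of order $n^{-1+1/(2s)}$ (Theorem 1). Hence no estimator with uniformly $O(1/n)$ mean squared error improves, to first order, on the worst-case conditional bias of the naive forecast.

- For $s=1$, we find the exact asymptotic trade-off between mean squared error and the largest conditional bias over a central range of orders, together with estimators that attain it (Theorem 2).

- We find the optimal rate when the ordering policy may also change (Theorem 3). If $s=1$ and no expected profit may be sacrificed relative to SAA, the best root mean squared error is of order $n^{-1/3}$ or $n^{-1/4}$, depending on an explicit threshold for the slope of the density.

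### 1.2. Literature Review

The closest paper is Siegel and Wagner (2023). Gupta et al. (2021) and Iyengar et al. (2023) correct in-sample optimism in broader optimization models, also averaging over the sample. Bates et al. (2024) show that in linear regression, cross validation tracks average error more closely than the error of the fitted model. Shah and Li (2026) prove that exact unbiasedness slows the evaluation of a Gaussian best-of-$N$ rule. Their target is the average value of a policy, while ours is the value of the realized decision, and our bounds also cover partial corrections.

Conditioning on a decision is standard in selective inference; see the review by Neufeld et al. (2026). We borrow the notion of leftover Fisher information from Fithian et al. (2014). Rasines and Young (2023) use it to compare ways of splitting data. It goes back to Fisher (1934), who discussed the information, of order $\sqrt n$, lost by the median of a double exponential sample. That example motivates our second test family.

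We combine leftover information with the integration by parts behind the van Trees inequality (Gill and Levit 1995). The two-point argument for Theorem 2 follows the approach of Low (1995) to bias–variance trade-offs. Our correction measures a jump in a density, as does the test of McCrary (2008). That smoothing a sample quantile saves observations is due to Reiss (1980) and Falk (1984), and Lemma 6 is a version of their result. We know of no earlier lower bound on the cost of reducing the conditional bias of a newsvendor profit estimate.

**Paper Outline:** Section 2 sets up the model. Section 3 gives the optimal rate for the SAA order, and Section 4 gives an exact constant. Section 5 treats general ordering policies, and Section 6 concludes. Proofs are collected in the appendix.

## 2. Preliminaries

The unit price is $p$ and the unit cost is $c$, with $p>c>0$. Put $\tau=1-c/p$ and $\sigma^2=\tau(1-\tau)$. Demand $X\ge0$ has a continuous distribution function $F$ with quantile function $Q$, and the optimal order is $y^*=Q(\tau)$.

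Let $r(y)=E(y-X\mid X\le y)$ be the mean leftover given overage, and let $r_F=r(y^*)$. The expected profit of an order $y$ is
$$\pi_F(y)=p\int_0^y(\tau-F(x))\,dx=p\tau y-p\,r(y)F(y).\tag{1}$$

### 2.1. The Demand Class

Fix an integer $s\ge1$ and constants $L>0$, $M\ge1$ and $0<\delta<\min\{\tau,1-\tau\}$. Put $W=[\tau-\delta,\tau+\delta]$. The class $\mathcal F$ consists of the continuous distributions on $[0,\infty)$ such that:

- the mean is at most $M$;
- on $W$, the function $Q$ has a derivative $q=e^g$, with $|g(\tau)|\le M$;
- each of $g,g',\dots,g^{(s-1)}$ is $L$-Lipschitz on $W$.

In terms of the density, $g'(u)=(1/f)'(Q(u))$. For $s=1$ the last condition therefore says that $|f'|\le Lf^2$ almost everywhere near $y^*$. Every distribution allowed by Siegel and Wagner (2023) with $f(y^*)>0$ lies in such a class.

All asymptotic statements are uniform over $\mathcal F$. We write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable, $C$ for a generic constant, and $\asymp$ for equality up to constant factors for large $n$.

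### 2.2. A Conditional Perspective

The data $X_1,\dots,X_n$ are i.i.d. from $F$. A *procedure* consists of an order $Y\ge0$ and a profit estimate $T$. Both may be randomized and may depend on the constants defining $\mathcal F$. Its conditional bias and normalized risk are
$$b_F(y)=E_F(T\mid Y=y)-\pi_F(y),\qquad R=\sup_{F\in\mathcal F}\frac{E_F(T-\pi_F(Y))^2}{(p\sigma r_F)^2}.$$
Its regret is $E_F[\pi_F(y^*)-\pi_F(Y)]$.

Estimating $F(Y)$ in (1) from $m$ fresh observations would contribute about $1/m$ to $R$. Thus $1/R$ can be read as an effective holdout size.

The SAA order is $Y_{saa}=X_{(k)}$, where $k=\lceil n\tau\rceil$. Write $U_{(j)}=F(X_{(j)})$ and $U=U_{(k)}$. Given $Y_{saa}=y$, the sample consists of $y$, of $k-1$ independent draws from $F$ conditioned below $y$, and of $n-k$ independent draws conditioned above $y$, in random order (Arnold et al. 2008). We use this version of the conditional law for every $y$.

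**Lemma 1.** *The following hold for each fixed $\ell$.*

*(a) The function $r(Q(u))$ is bounded and Lipschitz on $W$, and $r_F$ is bounded away from zero.*

*(b) For $y\ge0$, $\ \pi_F(y^*)-\pi_F(y)=p(y-y^*)^2/(2q(\tau))+O(|y-y^*|^3)$.*

*(c) If $|j/n-\tau|\le\delta/2$ and $u=j/(n+1)$, then $P(U_{(j)}\notin W)$ is exponentially small, $\|X_{(j)}\|_\ell=O(1)$, $\|U_{(j)}-u\|_\ell=O(n^{-1/2})$, and*
$$\|X_{(j)}-Q(u)-q(u)(U_{(j)}-u)\|_\ell=O(1/n).$$

*(d) The regret of SAA is $\dfrac{p\,q(\tau)\sigma^2}{2n}\big(1+O(n^{-1/2})\big)$.*

## 3. Reducing the Conditional Bias Slows the Rate of Convergence

### 3.1. The Form of the Conditional Bias

Let $Y=Y_{saa}$ and $\hat r=\frac1{k-1}\sum_{i<k}(Y-X_{(i)})$. The in-sample profit is
$$T_{naive}=p\tau Y-p\,\hat r\,\frac{k-1}{n}.$$
Define $\beta_n(F)=p\sigma r_F/\sqrt n$.

**Proposition 1.** *The naive estimate has*
$$b_F(y)=p\,r(y)\Big(F(y)-\frac{k-1}n\Big),\qquad \|b_F(Y)\|_2=(1+o(1))\beta_n(F),\qquad R=O(1/n).$$
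*The last two statements also hold for the adjusted estimate of Siegel and Wagner (2023).*

Call a procedure *$\rho$-debiased* if $\|b_F(Y)\|_2\le\rho\,\beta_n(F)$ for all $F\in\mathcal F$. Our first theorem follows from Propositions 2 and 3 below.

**Theorem 1.** *Fix $0<\rho<1$. Over all $\rho$-debiased procedures that use the SAA order,*
$$\inf R\asymp n^{-1+1/(2s)}.$$

### 3.2. The Derivation of the Lower Bound

We use one-parameter families in which nearly all the information lies in whether demand exceeds the optimal order.

Let $f_\theta$, $|\theta|\le a$, be densities on $[0,1]$ whose distributions belong to $\mathcal F$. Let $y_\theta$ be the optimal order, and put
$$\psi_\theta=\partial_\theta\log f_\theta,\qquad \chi_\theta(x)=1\{x>y_\theta\}-(1-\tau).$$
The family may depend on $n$. We call it a *test family with radius $a$ and tolerance $\varepsilon$* if $\varepsilon\to0$, both $a\sqrt n$ and $\varepsilon\sqrt n$ are bounded away from zero, and:

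- $f_\theta(x)$ is jointly continuous, is $C$-Lipschitz in $\theta$, and satisfies $|f_\theta-1|\le C\sqrt\varepsilon$;
- for every $\theta$, the score $\psi_\theta$ exists almost everywhere and $\int_0^1(\psi_\theta-\chi_\theta)^2\le C\varepsilon$.

#### 3.2.1. Auxiliary Results

Lemma 2 supplies two such families. The second is needed only in Section 5. Put
$$L^*=\frac1{2\tau(1-\tau)}.$$

**Lemma 2.** *(a) There is $\kappa_0>0$ such that, whenever $n^{-1/(2s)}\le h\to0$, a test family exists with $a=\kappa_0h^s$ and $\varepsilon=h$.*

*(b) If $s=1$ and $L\ge L^*$, a test family exists with $a=n^{-1/4}$ and $\varepsilon=n^{-1/2}$.*

Draw $\theta$ from the density $\nu(\theta)\propto(1-\theta^2/a^2)^4$ on $[-a,a]$, and then draw the sample from $f_\theta$. With $S=\sum_i\psi_\theta(X_i)$, the information left over after seeing the order is
$$J=E\operatorname{Var}(S\mid\theta,Y).$$
Lemma 3 shows that a reduction in conditional bias must be paid for out of $J$.

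**Lemma 3.** *In a test family, every $\rho$-debiased procedure with $R<\infty$ and $Y\to\tau$ in probability satisfies*
$$1-o(1)\le\rho\sqrt{1+\frac{12}{n\sigma^2a^2}}+\frac{\sqrt{RJ}}{\sigma}.$$

Lemma 4 shows that the SAA order leaves little information over.

**Lemma 4.** *In a test family, the SAA order has $J=O(n\varepsilon)$.*

#### 3.2.2. Main Proposition

**Proposition 2.** *For each $\rho\in[0,1)$ there is $\kappa>0$ such that, for large $n$, every $\rho$-debiased procedure using the SAA order has $R\ge\kappa\,n^{-1+1/(2s)}$.*

### 3.3. Correcting for the Conditional Bias

For $j=1,\dots,m$, define the gaps below and above the order by
$$G_j^-=X_{(k-j+1)}-X_{(k-j)},\qquad G_j^+=X_{(k+j)}-X_{(k+j-1)}.$$
Choose weights satisfying
$$\sum_jw_j=1,\qquad\sum_jw_jj^i=0\quad(1\le i<s),\qquad|w_j|\le C/m.\tag2$$
Such weights exist for large $m$. Take $w_j=P(j/m)/m$ with $P$ a polynomial of degree less than $s$; the matrix of the equations for its coefficients converges to the invertible Hilbert matrix. For $s=1$ this gives $w_j=1/m$.

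Let $Z=\sum_jw_j\log(G_j^-/G_j^+)$, and let $Z^\circ$ be its projection onto $[-1,1]$. Our estimate is
$$T=T_{naive}-p\sigma^2\hat r\,Z^\circ.\tag3$$

**Proposition 3.** *Fix $\rho>0$ and let $m=\lfloor\eta\,n^{1-1/(2s)}\rfloor$, with $\eta>0$ sufficiently small. For large $n$, the estimate (3) is $\rho$-debiased and has $R=O(1/m)$.*

### 3.4. Interpretation of the Correction

Exactly $k-1$ observations lie below the SAA order, whatever its true percentile. When the order is too high, these observations are spread over too much probability, and those above it are packed into too little. The gaps just below the order are then slightly wider than those just above it.

A smooth density cannot produce such a jump, so the jump reveals $F(Y)-\tau$. But the jump is only of order $n^{-1/2}$, and over $m$ gaps a smooth density can imitate a jump of order $(m/n)^s$. At most about $n^{1-1/(2s)}$ gaps are therefore useful. Theorem 1 shows that no other use of the data achieves a better rate.

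## 4. Exact Results for a Density with Bounded Slope

Let $s=1$ and $Y=Y_{saa}$. Fix $z>0$ and consider the orders $y$ with $|F(y)-\tau|\le z\sigma/\sqrt n$. By Proposition 1, the largest conditional bias of the naive estimate over this range is asymptotically $z\beta_n(F)$. We now require
$$|b_F(y)|\le\rho z\,\beta_n(F)\quad\text{for all }F\in\mathcal F\text{ and all such }y.\tag4$$

**Theorem 2.** *Let $s=1$, $z>0$ and $0<\rho<1$. Over all estimates for the SAA order that satisfy (4),*
$$\lim_{n\to\infty}\sqrt n\,\inf R=\frac{L\sigma^3}{z}\times\begin{cases}\dfrac{16}{9\rho},&\rho\le1/3,\\[2mm]12(1-\rho)^2,&\rho\ge1/3.\end{cases}$$

The limit is approached by $T=T_{naive}-\lambda p\sigma^2\hat rZ^\circ$, where now
$$Z=\log\frac{\sum_{j\le m}(m+1-j)G_j^-}{\sum_{j\le m}(m+1-j)G_j^+},\qquad\lambda=\min\{1,\tfrac32(1-\rho)\},\qquad m=\lfloor\mu\sqrt n\rfloor,\tag5$$
and $\mu$ increases to $\mu^*=3z(\lambda-1+\rho)/(2\lambda\sigma L)$.

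For example, take $p=5$ and $c=3$, as in Siegel and Wagner (2023). The value $z=0.674$ corresponds asymptotically to the range between their 25th and 75th percentile orders. With $L=2$, $\delta=0.1$ and $M$ large, the class contains their exponential demand. Halving the conditional bias then requires $R\approx1.05/\sqrt n$, which is the accuracy of a holdout of about $\sqrt n$ observations.

## 5. An Extension to General Ordering Policies

A newsvendor might accept extra regret in return for an order that is easier to evaluate. Let $R_n(\rho,\gamma)$ be the infimum of $R$ over all $\rho$-debiased procedures whose regret is at most $1+\gamma$ times that of SAA, for every $F\in\mathcal F$. Define
$$N_n=\begin{cases}n^{1/2},&s=1\text{ and }L\ge L^*,\\ n^{2s/(2s+1)},&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Fix $0<\rho<1$. Uniformly over $0\le\gamma\le1$,*
$$R_n(\rho,\gamma)\asymp\frac1{n\gamma+N_n}.$$
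*If $\gamma\to0$ and $n\gamma/N_n\to\infty$, then $n\gamma\,R_n(\rho,\gamma)\to(1-\rho)^2$.*

Thus, when $s=1$ and $L\ge L^*$, the lower bound of Theorem 1 applies to every policy that earns at least as much as SAA. In the other cases, a smoothed order with a holdout sample does strictly better than SAA can, and it has zero conditional bias.

The lower bound rests on Lemma 5, which says that an order with small regret uses up almost all the information.

**Lemma 5.** *Suppose that, throughout a test family, an order has regret at most $1+\gamma$ times that of SAA, where $0\le\gamma\le1$. Then $Y\to\tau$ in probability and*
$$J\le(1+o(1))\,n\gamma\sigma^2+O(n\varepsilon+a^{-2}).$$

The upper bound uses Lemma 6 to free observations for the holdout.

**Lemma 6.** *Suppose that $s\ge2$, or that $s=1$ and $L<L^*$. There are $\kappa_1>0$ and an order $Y$ with $\|Y\|_2=O(1)$ whose regret, for large $n$, is at most*
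$$\frac{p\,q(\tau)\sigma^2}{2n}\big(1-\kappa_1n^{-1/(2s+1)}\big).$$

## 6. Conclusion

The average bias of the SAA profit forecast can be corrected without changing its rate of convergence. Over the smooth classes studied here, no fixed fraction of the conditional bias can be. We found the best rate for the SAA order and for general orders with a regret budget.

Our estimators use the constants of the class, and adapting to unknown smoothness remains open. So does the exact constant under the root mean square criterion of Theorem 1.

## Appendix. Proofs

**Proof of Lemma 1.** On $W$, the function $q$ is Lipschitz and lies between positive constants. Markov's inequality gives $Q(\tau+\delta)\le M/(1-\tau-\delta)$. Part (a) follows from
$$r(Q(u))=Q(u)-\frac1u\int_0^uQ,\qquad r_F\ge\frac{\tau-\delta}{\tau}\,[Q(\tau)-Q(\tau-\delta)].$$

For (b), within a fixed distance of $y^*$ we have $F(x)-\tau=(x-y^*)/q(\tau)+O((x-y^*)^2)$, and we integrate. Beyond that distance, the quadratic term and the loss, which is at most $p|y-y^*|$, are both $O(|y-y^*|^3)$.

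For (c), the claims about $U_{(j)}$ follow from Hoeffding's inequality. Since $n-j+1\ge\kappa n$ for some $\kappa>0$, we have $P(X_{(j)}>x)\le2^n(M/x)^{\kappa n}$ for $x\ge M$. This bounds every fixed moment for large $n$. The expansion follows from Taylor's theorem on $\{U_{(j)}\in W\}$ and Hölder's inequality on its complement.

Part (d) follows from (b), (c) and $\operatorname{Var}U=\sigma^2/n+O(n^{-2})$. □

**Proof of Proposition 1.** By (1), any estimate of the form $T=p\tau Y-p\hat r\hat U$ satisfies
$$T-\pi_F(Y)=p\,r(Y)(U-\hat U)-p(\hat r-r(Y))\hat U.\tag6$$
Given $Y$, the statistic $\hat r$ averages $k-1$ independent variables in $[0,Y]$ with mean $r(Y)$. With Lemma 1, this gives
$$\|\hat r-r(Y)\|_\ell=O(n^{-1/2}),\qquad\|r(Y)-r_F\|_\ell=O(n^{-1/2}).\tag7$$
Taking $\hat U=(k-1)/n$ proves the claims for $T_{naive}$.

The adjustment of Siegel and Wagner is $p\sigma^2(X_{(k+m)}-X_{(k-m)})/(2m)$ with $m\asymp n^{2/3}$. By Lemma 1(c), its $L^2$ norm is $O(1/n)$, so it does not affect the last two claims. □

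**Proof of Lemma 2.** (a) Let $\Psi$ be a nondecreasing $C^\infty$ function that vanishes on $(-\infty,-1]$ and satisfies $\Psi(t)+\Psi(-t)=1$. Put
$$\psi(x)=\Psi((x-\tau)/h)-(1-\tau),\qquad f_\theta=1+\theta\psi.$$
For large $n$ we have $\int_0^1\psi=0$ and $|\psi|\le1$, so $f_\theta$ is a density.

Let $|\theta|\le a=\kappa_0h^s$ with $\kappa_0\le1/2$. The first $s$ derivatives of $f_\theta$ are bounded by $C\kappa_0$. We have $g=-\log f_\theta\circ Q$ and $d/du=f_\theta^{-1}d/dx$, so every term of $g^{(i)}$, $1\le i\le s$, contains one of these derivatives as a factor. Hence $|g^{(i)}|\le L$ if $\kappa_0$ is small, and the family lies in $\mathcal F$.

Finally, $|y_\theta-\tau|\le a\le h$, so $\psi=\chi_\theta$ outside $[\tau-h,\tau+h]$. Since $\psi_\theta=\psi+O(a)$, the family has tolerance $h$.

(b) Let $\bar x$ be the projection of $x$ onto $[\tau-a,\tau+a]$, and let $v=\tau+\sigma^2\theta$. Define
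$$1/f_\theta(x)=\xi(\theta)+L^*|\bar x-v|,$$
where $\xi(\theta)=1+O(a)$ makes $f_\theta$ integrate to one. Then $f_\theta=1+O(a)$ and $1/f_\theta$ is $L^*$-Lipschitz, so the family lies in $\mathcal F$.

Since $L^*\sigma^2=1/2$, implicit differentiation gives
$$\xi'(\theta)=\frac{\int\operatorname{sign}(x-v)f_\theta^2}{2\int f_\theta^2}=\frac12-\tau+O(a).$$
Therefore
$$\psi_\theta=f_\theta\big[\tfrac12\operatorname{sign}(x-v)-\xi'(\theta)\big]=1\{x>v\}-(1-\tau)+O(a).$$

It remains to show that $y_\theta=v+O(a^2)$. The density is constant on each side of $[\tau-a,\tau+a]$, and its right level exceeds its left level by $\theta+O(a^2)$. Its variation inside the interval affects integrals by $O(a^2)$. Normalization thus makes the left level $1-(1-\tau)\theta+O(a^2)$. Hence
$$F_\theta(v)=v-\sigma^2\theta+O(a^2)=\tau+O(a^2),$$
and $\int(\psi_\theta-\chi_\theta)^2=O(a^2)$ follows. □

**Proof of Lemma 3.** Let $S_0=\nu'(\theta)/\nu(\theta)$. Direct integration gives $ES_0^2=12/a^2$ and $\|S_0\|_3=O(1/a)$.

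Let $e$ be a square-integrable function of $\theta$, the data and any randomization, uniformly Lipschitz in $\theta$. Because $\nu(\pm a)=0$, integrating $\partial_\theta[e\,\nu\prod_if_\theta(x_i)]$ gives
$$E[e(S+S_0)]=-E\,\partial_\theta e.\tag8$$

Put $V=E(S\mid\theta,Y)+S_0$, $K=EV^2$ and $I=E\psi_\theta(X_1)^2=\sigma^2+o(1)$. Orthogonality gives
$$J+K=nI+12/a^2.\tag9$$

Apply (8) to $e=T-\pi_{F_\theta}(Y)$, whose conditional mean given $(\theta,Y)$ is $b=b_{F_\theta}(Y)$. The Cauchy–Schwarz inequality yields
$$E\,\partial_\theta\pi_{F_\theta}(Y)=E[bV]+E\big[e\,(S-E(S\mid\theta,Y))\big]\le\|b\|_2\sqrt K+\|e\|_2\sqrt J.\tag{10}$$

Uniformly on $[0,1]$,
$$-\partial_\theta F_\theta(x)=-\int_0^x\psi_\theta f_\theta=\min\{x,\tau\}-\tau x+o(1),$$
and this derivative vanishes for $x\ge1$. By (1) and bounded convergence, the left side of (10) tends to $p\sigma^2\tau/2$.

Also $r_{F_\theta}\to\tau/2$ uniformly. Up to factors $1+o(1)$, we therefore have $\|b\|_2\le\rho p\sigma\tau/(2\sqrt n)$ and $\|e\|_2\le p\sigma\tau\sqrt R/2$. Insert these bounds and $K\le nI+12/a^2$ into (10), and divide by $p\sigma^2\tau/2$. □

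**Proof of Lemma 4.** Let
$$S'=\sum_i\chi_\theta(X_i)=n\tau-\#\{i:F_\theta(X_i)\le\tau\}.$$
Both $\psi_\theta$ and $\chi_\theta$ have mean zero, so $E(S-S')^2=O(n\varepsilon)$.

Given $U=u>\tau$, the count is $\mathrm{Bin}(k-1,\tau/u)$. Given $U=u\le\tau$, it is $k+\mathrm{Bin}(n-k,(\tau-u)/(1-u))$. Since $k-1\le n\tau\le k$, its variance is at most $n|u-\tau|$ in both cases. Hence
$$J\le2E(S-S')^2+2nE|U-\tau|=O(n\varepsilon+\sqrt n)=O(n\varepsilon).\qquad\square$$

**Proof of Proposition 2.** Use Lemma 2(a) with $h=An^{-1/(2s)}$, so that $na^2=\kappa_0^2A^{2s}$. Choose $A\ge1$ so large that the first term on the right in Lemma 3 is at most $(1+\rho)/2$. The SAA order converges to $\tau$ in probability, so
$$RJ\ge\sigma^2(1-\rho)^2/4-o(1).$$
Lemma 4 gives $J=O(n^{1-1/(2s)})$. □

**Proof of Proposition 3.** Extend $g$ from $W$ to $[0,1]$ by its Taylor polynomials of degree $s-1$ at the endpoints, and call the extension $\tilde g$. Let $\tilde Z$ be the statistic $Z$ computed from the points $\tilde Q(U_{(j)})$, where $\tilde Q'=e^{\tilde g}$. Then $Z=\tilde Z$ whenever both $U_{(k\pm m)}$ lie in $W$. This fails with exponentially small probability.

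The gaps between the uniform order statistics can be written as
$$\Delta_j^-=UE_j^-/\Gamma^-,\qquad\Delta_j^+=(1-U)E_j^+/\Gamma^+.\tag{11}$$
Here the $E_j^\pm$ are independent standard exponentials, independent of $U$. The sums $\Gamma^-$ and $\Gamma^+$ contain $k$ and $n-k+1$ of them, respectively. Write $\operatorname{logit}u=\log(u/(1-u))$. The variable $\log(\Gamma^-/\Gamma^+)-\operatorname{logit}\tau$ has mean $O(1/n)$ and $L^\ell$ norms $O(n^{-1/2})$.

By the mean value theorem, $\tilde Z=Z_0+Z_1+Z_2$, where
$$Z_0=\operatorname{logit}U-\log\frac{\Gamma^-}{\Gamma^+}+\sum_jw_j\log\frac{E_j^-}{E_j^+},\qquad Z_1=\sum_jw_j\big[\tilde g(U_{(k-j)})-\tilde g(U_{(k+j)})\big],$$
and $|Z_2|\le C\sum_j|w_j|(\Delta_j^-+\Delta_j^+)$. Thus $\|Z_2\|_6=O(1/n)$.

The sum in $Z_0$ has independent centered terms, and the derivative of the logit at $\tau$ is $1/\sigma^2$. Therefore
$$\|Z_0\|_6=O(m^{-1/2}),\qquad\|E(Z_0\mid U)-(U-\tau)/\sigma^2\|_2=O(1/n).$$

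For $Z_1$, expand $\tilde g$ about $U$ to degree $s-1$. By (11), for $i\ge1$,
$$E[(U_{(k+j)}-U)^i\mid U]=(1-U)^i\,\frac{j(j+1)\cdots(j+i-1)}{(n-k+1)\cdots(n-k+i)}.$$
This is a polynomial in $j$ of degree $i$ with no constant term, and the same is true on the lower side. By (2), all Taylor terms cancel. The remainders give
$$|E(Z_1\mid U)|\le C(m/n)^s\le C\eta^sn^{-1/2},$$
with $C$ independent of $\eta$.

Replacing each $U_{(k\pm j)}$ by its mean changes $Z_1$ by $O(n^{-1/2})$ in $L^6$. The resulting deterministic sum is $O((m/n)^s)$ by (2). Hence $\|\tilde Z\|_6=O(m^{-1/2})$.

Projection onto $[-1,1]$ moves a number $x$ by at most $|x|^3$, so $\|Z^\circ-\tilde Z\|_2=O(m^{-3/2})=o(n^{-1/2})$. For $\hat U=(k-1)/n+\sigma^2Z^\circ$, we conclude that
$$\|E(U-\hat U\mid U)\|_2\le(C\eta^s+o(1))n^{-1/2},\qquad\|U-\hat U\|_4=O(m^{-1/2}).$$

Now apply (6) and (7), noting that conditioning on $U$ is the same as conditioning on $Y$. They give $R=O(1/m)$. The conditional mean of the last term of (6) has $L^2$ norm at most
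$$p\sigma^2\|\hat r-r(Y)\|_4\|Z^\circ\|_4=o(n^{-1/2}).$$
The factor $r(Y)$ is bounded on $\{U\in W\}$, and the complement is negligible by Lemma 1(c). Thus $\|b_F(Y)\|_2\le(C\eta^s+o(1))n^{-1/2}$. By Lemma 1(a), this is at most $\rho\beta_n(F)$ for small $\eta$ and large $n$. □

**Proof of Theorem 2.** *Upper bound.* Fix $0<\mu<\mu^*$ in (5). The normalized weights $w_j=2(m+1-j)/(m(m+1))$ satisfy $\sum_jjw_j\sim m/3$ and $\sum_jw_j^2\sim4/(3m)$.

Define $\tilde g$ and $\tilde Z$ as in the previous proof, now with $Z$ from (5). Since $s=1$, the function $\tilde g$ is $L$-Lipschitz. Using (11), put $A^\pm=\sum_jw_jE_j^\pm$ and
$$Z_0=\operatorname{logit}U-\log(\Gamma^-/\Gamma^+)+\log(A^-/A^+).$$
The last term has mean zero by symmetry.

Each $A^\pm$ is at least a constant times an average of $\lfloor m/2\rfloor$ exponentials, so its fixed negative moments are bounded. Since $0\le A-1-\log A\le(A-1)^2/A$, we obtain
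$$\|\log(A^-/A^+)-(A^--A^+)\|_\ell=O(1/m),\qquad E(A^--A^+)^2\sim\frac8{3m}.$$

Let $d_j^\pm=\Delta_1^\pm+\dots+\Delta_j^\pm$. The $j$th gap used in $\tilde Z$ equals $e^{\tilde g(U)}\Delta_j^\pm$ times a factor between $e^{-Ld_j^\pm}$ and $e^{Ld_j^\pm}$. Jensen's inequality and $\log x\le x-1$ then give
$$|\tilde Z-Z_0|\le\sum_\pm\Big[L\sum_j\frac{w_jE_j^\pm}{A^\pm}\,d_j^\pm+C(d_m^\pm)^2\Big].\tag{12}$$

Condition on $U=u$ with $|u-\tau|\le z\sigma/\sqrt n$. By the law of large numbers, $\sqrt n$ times each inner sum in (12) tends to $\mu/3$ in probability. It is dominated by $\sqrt n\,d_m^\pm$, which has bounded moments, so it also converges in mean. The convergence is uniform because $u$ enters only through the factor $u$ or $1-u$.

As before, replacing $\tilde Z$ by $Z^\circ$ changes the conditional mean by $O(m^{-3/2})$. Therefore
$$\Big|E(Z^\circ\mid U=u)-\frac{u-\tau}{\sigma^2}\Big|\le\frac{2L\mu/3+o(1)}{\sqrt n}.$$
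Apply (6) with $\hat U=(k-1)/n+\lambda\sigma^2Z^\circ$. Its last term has conditional mean $O((nm)^{-1/2})$, so
$$|b_F(y)|\le\beta_n(F)\big[(1-\lambda)z+2\lambda\sigma L\mu/3+o(1)\big].$$
Since $\mu<\mu^*$, condition (4) holds for large $n$.

Unconditionally, the estimation error equals $-\lambda p\sigma^2r_F(A^--A^+)$ up to $O(n^{-1/2})$ in $L^2$. Hence $\sqrt n\,R\to8\lambda^2\sigma^2/(3\mu)$. Letting $\mu$ increase to $\mu^*$ gives the stated constant.

*Lower bound.* Let $F_0$ be uniform on $[0,1]$, and put $\beta=\beta_n(F_0)$. Fix $A>0$ and $\zeta\in(\rho z,z)$. All estimates below are uniform over $|y-\tau|\le A/\sqrt n$.

Put $h=\zeta/(2L\sigma\sqrt n)$ and $\eta=(y-\tau)/\sigma^2$. Let $t(x)$ be the projection of $x-y$ onto $[-h,h]$. Define densities on $[0,1]$ by
$$1/f_\pm(x)=\xi_\pm\mp L\,t(x)-\operatorname{sign}(\eta)\min\{|\eta|,\,L(x-y-h)_+\},$$
where $\xi_\pm$ are normalizing constants. The two sloping pieces occupy disjoint intervals. Thus $1/f_\pm$ is $L$-Lipschitz and $F_\pm\in\mathcal F$.

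Each density is $1+O(n^{-1/2})$ and is constant on both sides of an interval of length $O(n^{-1/2})$ around $y$. Its right level exceeds its left level by $\eta\pm2Lh+O(1/n)$. Normalization gives
$$F_\pm(y)=y-\sigma^2(\eta\pm2Lh)+O(1/n)=\tau\mp\zeta\sigma/\sqrt n+O(1/n).$$
For $x\le y$ we also have $F_\pm(x)=xF_\pm(y)/y+O(1/n)$. By (1),
$$\pi_{F_+}(y)-\pi_{F_-}(y)=(2\zeta+o(1))\beta.$$
Since $\zeta<z$, condition (4) applies at $y$ to both distributions. It yields
$$E_+(T\mid Y=y)-E_-(T\mid Y=y)\ge\big(2(\zeta-\rho z)+o(1)\big)\beta.\tag{13}$$

Let $1+\alpha_\pm$ equal $yf_\pm/F_\pm(y)$ below $y$ and $(1-y)f_\pm/(1-F_\pm(y))$ above $y$. Given $Y=y$, the likelihood ratio $\Lambda_\pm$ of $F_\pm$ to $F_0$ is the product of $1+\alpha_\pm$ over the other $n-1$ observations.

Up to $O(1/n)$, the function $\alpha_\pm$ equals $f_\pm$ minus its constant level on the same side of $y$. Hence
$$\int\alpha_\pm^2=O(n^{-3/2}),\qquad|\alpha_+-\alpha_-|=2L(h-|x-y|)_++O(1/n).$$
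For $i,j\in\{+,-\}$,
$$E_0(\Lambda_i\Lambda_j\mid Y=y)=\Big(1+\frac1y\int_0^y\alpha_i\alpha_j\Big)^{k-1}\Big(1+\frac1{1-y}\int_y^1\alpha_i\alpha_j\Big)^{n-k}=1+n\int_0^1\alpha_i\alpha_j+O(1/n).$$
It follows that
$$E_0[(\Lambda_+-\Lambda_-)^2\mid Y=y]=\frac83nL^2h^3+O(1/n)=\frac{\zeta^3+o(1)}{3L\sigma^3\sqrt n}.$$

The left side of (13) equals $E_0[(T-\pi_{F_0}(y))(\Lambda_+-\Lambda_-)\mid Y=y]$. By Cauchy–Schwarz,
$$\sqrt n\,\frac{E_0[(T-\pi_{F_0}(y))^2\mid Y=y]}{(p\sigma r_{F_0})^2}\ge\frac{12L\sigma^3(\zeta-\rho z)^2}{\zeta^3}-o(1).$$
Integrate over $|y-\tau|\le A/\sqrt n$ under the law of $Y$. Then let $n\to\infty$, $A\to\infty$ and $\zeta\to\min\{z,3\rho z\}$, in that order. This gives the stated constant. □

**Proof of Lemma 5.** Write $q_\theta=1/f_\theta(y_\theta)$. By Lemma 1(b), there is $C_0>0$ such that the order $y_\theta+d$ loses at least $p\,\Phi(d)/(2q_\theta)$, where $\Phi(d)=d^2-C_0|d|^3$.

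Project $Y$ onto a fixed interval centered at $\tau$, contained in $[0,1]$ and of length at most $1/(2C_0)$. For large $n$ this interval contains every $y_\theta$. Profit is concave, so the projection does not increase regret. Let $d$ be the projected order minus $y_\theta$, and let $t=(1+\gamma)/n$. Lemma 1(d) gives
$$\tfrac12Ed^2\le E\Phi(d)\le t\sigma^2Eq_\theta^2+O(n^{-3/2}).\tag{14}$$
In particular, $Y\to\tau$ in probability.

Put $\alpha_\theta=\sigma^{-2}\int\psi_\theta\chi_\theta f_\theta$. Differentiating $F_\theta(y_\theta)=\tau$ gives $\partial_\theta y_\theta=\sigma^2\alpha_\theta q_\theta$. Since $d$ is a function of $(\theta,Y)$, identity (8) gives
$$E[dV]=\sigma^2E[\alpha_\theta q_\theta].$$

For every real $x$,
$$2xd-\Phi(d)\le x^2+64C_0|x|^3.$$
Indeed, the left side is nonpositive if $|d|\ge4|x|$, and it is always at most $x^2+C_0|d|^3$. Take $x=tV$ and average. Using (14) and $\|V\|_3\le\|S\|_3+\|S_0\|_3=O(\sqrt n)$, we obtain
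$$K\ge\frac{n\sigma^2}{1+\gamma}\,E[2\alpha_\theta q_\theta-q_\theta^2]-O(\sqrt n).$$

Both $\alpha_\theta$ and $q_\theta$ are $1+O(\sqrt\varepsilon)$. Therefore
$$2\alpha_\theta q_\theta-q_\theta^2=2\alpha_\theta-1+(q_\theta-1)(2\alpha_\theta-q_\theta-1)=2\alpha_\theta-1+O(\varepsilon).$$
Expanding $\int(\psi_\theta-\chi_\theta)^2f_\theta$ shows that $I=\sigma^2E[2\alpha_\theta-1]+O(\varepsilon)$. Thus $K\ge nI/(1+\gamma)-O(n\varepsilon)$, and (9) completes the proof. □

**Proof of Lemma 6.** Let $j=\lceil n^{2s/(2s+1)}\rceil$, $h=j/(n+1)$ and $v_i=(-1)^{i-1}\binom si/i$ for $1\le i\le s$. Then $\sum_iv_ii=1$, and $\sum_iv_ii^\ell=0$ for $2\le\ell\le s$. For a small constant $\eta>0$, define
$$D=\sum_{i=1}^sv_i\big(X_{(k+ij)}+X_{(k-ij)}-2X_{(k)}\big),\qquad Y=\max\{0,\,X_{(k)}+\eta D\}.$$

Write $u_i=(k+ij)/(n+1)$, $q_i=q(u_i)$ and $e_i=U_{(k+ij)}-u_i$. For $i\le l$ we have $Ee_ie_l=u_i(1-u_l)/(n+2)$. By Lemma 1(c), $D$ equals $D_0+D_1$ up to $O(1/n)$ in each $L^\ell$, where
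$$D_0=\sum_iv_i[Q(u_i)+Q(u_{-i})-2Q(u_0)],\qquad D_1=\sum_iv_i(q_ie_i+q_{-i}e_{-i}-2q_0e_0).$$

Taylor's theorem and the choice of $v_i$ give $D_0=O(h^{s+1})$. The covariance formula gives $ED_1^2=O(h/n)$. Since $h^{2s+1}\asymp1/n$, it follows that
$$ED^2=O(h/n),\qquad E[(X_{(k)}-y^*)D]=q_0E[e_0D_1]+O(n^{-3/2}).$$
The covariance formula also gives
$$(n+2)E[e_0D_1]=\sigma^2\sum_iv_i(q_i+q_{-i}-2q_0)-hq_0+O(h^2).$$

If $s\ge2$, the sum is $O(h^2)$. If $s=1$, it is at most $2Lhq_0+O(h^2)$, and $2L\sigma^2<1$ by assumption. In either case $E[(X_{(k)}-y^*)D]\le-\kappa h/n$ for some $\kappa>0$ and all large $n$. Hence
$$E(Y-y^*)^2\le\frac{q(\tau)^2\sigma^2}{n}-(2\kappa\eta-C\eta^2)\frac hn+O(n^{-3/2}).$$
Choose $\eta<\kappa/C$. Since $E|Y-y^*|^3=O(n^{-3/2})=o(h/n)$, Lemma 1(b) gives the result. □

**Proof of Theorem 3.** *Lower bounds.* If $s=1$ and $L\ge L^*$, use the family of Lemma 2(b). Otherwise use Lemma 2(a) with $h=n^{-1/(2s+1)}$. In both cases $na^2\to\infty$ and $n\varepsilon+a^{-2}=O(N_n)$. Lemmas 3 and 5 give
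$$R_n(\rho,\gamma)\ge\frac{(1-\rho)^2-o(1)}{n\gamma+CN_n}.$$
This proves the lower bound in both assertions.

*Upper bound on the rate.* Suppose the order is computed from $n'$ observations, and $T$ is its average profit on the other $m=n-n'$. Then $b_F=0$, and the mean squared error is at most $p^2EY^2/(4m)$.

When $N_n=n^{2s/(2s+1)}$, let $h=n^{-1/(2s+1)}$ and use the order of Lemma 6 with
$$n'=\lceil n(1-\kappa_1h/2)/(1+\gamma)\rceil.$$
Its regret is at most $(1+\gamma)(1-\kappa_1h/2)\,p\,q(\tau)\sigma^2/(2n)$. This is within the budget by Lemma 1(d), because $n^{-1/2}=o(h)$. Also $m\asymp n\gamma+N_n$, as required.

For any $s$ and $L$, Lemma 1(d) provides a constant $C_1>0$ with the following property. If $\gamma\ge2C_1/\sqrt n$, then SAA applied to
$$n'=\lceil n(1+C_1/\sqrt n)/(1+\gamma)\rceil\tag{15}$$
observations meets the budget, and $m\asymp n\gamma$. When $N_n=\sqrt n$, use this procedure for $\gamma\ge2C_1/\sqrt n$, and use Proposition 3 for smaller $\gamma$.

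*Upper bound on the constant.* If $\gamma\to0$ and $n\gamma/N_n\to\infty$, then (15) gives $m\sim n\gamma$ and $n'\sim n$. Compute the SAA order $Y$ and $\hat r$ from the $n'$ training observations. Let $\hat F$ be the empirical distribution of the holdout. For $0<\rho'<\rho$, set
$$T=p\tau Y-p\hat r\big[\rho'\tau+(1-\rho')\hat F(Y)\big].$$

Given $Y$, the variables $\hat r$ and $\hat F(Y)$ are independent, with means $r(Y)$ and $F(Y)$. Hence $b_F(Y)=\rho'p\,r(Y)(F(Y)-\tau)$, and the procedure is $\rho$-debiased for large $n$.

By (6) and (7), its error equals $-(1-\rho')p\,r_F(\hat F(Y)-F(Y))$ up to $O(n^{-1/2})=o(m^{-1/2})$ in $L^2$. Thus $n\gamma R\to(1-\rho')^2$. Letting $\rho'$ increase to $\rho$ completes the proof. □
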